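\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{On the Isolated Eigenvalue at Equilibrium:\\ Resonance and Equipartition in the Zero-Field SK Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Bray--Moore theory of the complexity, supersymmetry breaking forces an isolated eigenvalue of the Thouless--Anderson--Palmer (TAP) Hessian to vanish. We determine what becomes of this mode in the equilibrium states of typical samples of the Gaussian Sherrington--Kirkpatrick model, in zero field and at every temperature below the critical one. The thermodynamic limit is taken first. We prove that the zero-mode condition of Aspelmeier, Bray and Moore holds exactly, and that the eigenvector is replaced by a resonance at the edge of the continuous spectrum. The resonance obeys an equipartition law: on average over the soft modes, the eigenvalue times the squared component of the magnetization equals $1/x_1$, where $x_1$ is the break point of the Parisi solution. The proof uses Lopatto's theorem on the support of the Parisi measure, and a representation of the limiting Hessian as a sum of squares.
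\end{abstract}

\section{Introduction}

The stability of a state of the Sherrington--Kirkpatrick (SK) model with magnetization $m$ is governed by the Hessian of the Thouless--Anderson--Palmer (TAP) free energy \cite{TAP}. This matrix has the form $A=B-2\beta^2mm^T/N$. The last term does not affect the continuous spectrum, but it can produce an isolated eigenvalue, which is zero when
\begin{equation}
2\beta^2H=1,\qquad H=N^{-1}m\cdot B^{-1}m .
\label{abm}
\end{equation}
Aspelmeier, Bray and Moore \cite{ABM} found numerically that (\ref{abm}) holds on the Bray--Moore saddle point for the complexity \cite{BM80}. Parisi and Rizzo \cite{PR} derived it from the breaking of the supersymmetry (SUSY) noticed by Kurchan \cite{K91}. They then asked what happens at the lower band edge of the complexity, where the states are the equilibrium ones and the continuous spectrum reaches zero. They argued that the zero mode joins the continuous spectrum and becomes orthogonal to $m$.

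The counting of TAP solutions does not settle this question. The annealed computation is not valid at low free energies. Moreover the quenched saddle point is supersymmetric at equilibrium \cite{CLPR}, so that the argument for (\ref{abm}) does not apply there. The approach to equilibrium has been studied with replicas in \cite{MLC}, and recently by De Chirico and Leuzzi \cite{DCL}, whose full replica symmetry breaking solution supports the picture of \cite{PR}. The closest rigorous results that we know concern the bulk spectrum up to the de Almeida--Thouless line \cite{GSS}, local convexity in replica symmetric problems \cite{Cel}, and the bulk spectrum in exponentially rare samples \cite{Pei}.

In this work we answer the question for typical samples in zero field, at every $\beta>1$. Let $\lambda_i$ and $e_i$ be the eigenvalues and the unit eigenvectors of $A$ in an equilibrium state. We prove that (\ref{abm}) holds, if $B^{-1}$ is read as $(B+\eta)^{-1}$ with $\eta\to0$ after $N\to\infty$. No eigenvector at the edge carries a finite fraction of $m$. Instead the weight of $m$ on the modes below $\lambda$ is of order $\lambda^{1/2}$, although these modes are only a fraction of order $\lambda^{3/2}$ of the total. The ratio of the two amplitudes is fixed by the break point $x_1$ of the Parisi solution:
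\begin{equation}
\lim_{\lambda\downarrow0}\ \lim_{N\to\infty}\
\frac{\sum_{i:\lambda_i\le\lambda}\lambda_i\,(m\cdot e_i)^2}{\#\{i:\lambda_i\le\lambda\}}=\frac1{x_1}.
\label{equi}
\end{equation}
A Gaussian fluctuation with covariance $A^{-1}$ would give $1$ on the right. Thus the frozen magnetization fills the soft modes as thermal noise would at the inverse temperature $x_1\beta$. In particular $x_1$, which describes the statistics of different states, can be read from the soft modes of a single one.

The paper is organized as follows. Section \ref{sec:states} contains the definitions and the precise statement. In section \ref{sec:ref} we build one equilibrium state for which the conditional law of the couplings is explicit, and in section \ref{sec:comp} we show that all the others can be compared with it. In section \ref{sec:eff1} we introduce a quadratic form on the Wiener space of the Parisi diffusion and write it as a sum of squares; this identity is the main step. In section \ref{sec:eff2} we prove that the form gives the limit of the resolvent of $A$. In section \ref{sec:iso} we extract its singularity. The marginal stability and the square-root edge predicted in \cite{BM79,Ple} are obtained along the way.

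\section{Equilibrium States and the Parisi Solution}
\label{sec:states}

We fix $\beta>1$. The couplings form a GOE matrix $J$, with variance $1/N$ off the diagonal and $2/N$ on it. The diagonal has vanishing norm and may be deleted without affecting the results. The Gibbs measure on $\{\pm1\}^N$ is $G_J(\sigma)=Z^{-1}\exp(\beta\,\sigma\cdot J\sigma/2)$. On $\mathbb R^N$ we write $\la u,v\ra=u\cdot v/N$ and $|u|^2=\la u,u\ra$. Limits of random quantities are in probability. The TAP Hessian at $m\in(-1,1)^N$ is
\begin{equation}
A=B-\frac{2\beta^2}{N}mm^T,\qquad
B_{ij}=-\beta J_{ij}+\Big[\frac1{1-m_i^2}+\beta^2(1-|m|^2)\Big]\delta_{ij}.
\end{equation}

For a distribution function $\zeta$ on $[0,1]$ let $\Phi$ solve
\begin{equation}
\partial_s\Phi+\frac{\beta^2}2\big(\Phi''+\zeta(s)\Phi'^2\big)=0,\qquad \Phi(1,x)=\log2\cosh x,
\label{pde}
\end{equation}
where primes are derivatives in $x$. The Parisi formula \cite{Gue,Tal} states that $N^{-1}\E\log Z$ tends to the minimum $\mathcal P$ of $\Phi(0,0)-\frac{\beta^2}2\int_0^1s\zeta(s)ds$. From now on $\zeta$ is the minimizer. We use the following recent result \cite[Theorem 1.1]{Lop}: \emph{for every $\beta>1$ the measure $d\zeta$ has support $[0,q]$ with $0<q<1$, and consists of a smooth density and an atom at $q$.} The break point is $x_1=\zeta(q-)\in(0,1)$.

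For $s\ge q$ we have $\zeta=1$ and $\Phi=\log2\cosh x+\beta^2(1-s)/2$, and we keep these expressions for $s>1$. Let $W$ be a Brownian motion and let
\[
dX_s=\beta^2\zeta(s)\Phi'(s,X_s)ds+\beta dW_s,\qquad X_0=0 .
\]
We denote by $M_s,U_s,U'_s,U''_s$ the first four spatial derivatives of $\Phi$ at $(s,X_s)$, and put $\Gamma(s)=\E M_s^2$. It is known \cite{AC,Chen} that $\Phi$ is even, that its spatial derivatives are bounded and continuous, that $|M|\le1$ and $0<U\le1$, and that $\Gamma(s)=s$ on the support of $d\zeta$. It\^o's formula gives
\begin{equation}
\begin{gathered}
dM=\beta U\,dW,\qquad dU=-\beta^2\zeta U^2ds+\beta U'dW,\\
dU'=-3\beta^2\zeta UU'ds+\beta U''dW .
\end{gathered}
\label{ito}
\end{equation}
Set $\ell_s=\beta^2\int_s^q\zeta$. Differentiating $\Gamma(s)=s$ twice, and integrating the equation for $\E U$, we find for $s<q$
\begin{equation}
\beta^2\E U_s^2=1,\qquad \E U_s'^2=2\zeta(s)\E U_s^3,\qquad \beta^2\E U_s=\beta^2(1-q)+\ell_s .
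\label{marg}
\end{equation}
Let $R=U_q=1-M_q^2$ and $w=\E R^3$. Since $U_q'^2=4R^2-4R^3$, the limit $s\uparrow q$ gives $\beta^2w=2/(2+x_1)$. We put
\[
\rho_0=\frac1{\beta^3\sqrt w}=\frac{\sqrt{1+x_1/2}}{\beta^2}.
\]

Following the point of view of \cite{CPS}, we recognize an equilibrium state by the free energy of the configurations around it.

\begin{definition}
A sequence of random vectors $m\in(-1,1)^N$, which may depend on $J$ and on further randomness, is an \emph{equilibrium magnetization} if $|m|^2\to q$ and, for every $\eps>0$,
\[
N^{-1}\log G_J\big(\la\sigma,m\ra\ge q-\eps\big)\to0 .
\]
\end{definition}

The main example, justified in section \ref{sec:comp}, is the state of a typical Gibbs configuration $\sigma$. This is the magnetization in the infinitesimal field $t\sigma+\sqrt t\,\xi$, where $\xi$ is a standard Gaussian vector and $t=t_N\to0$ slowly enough.

\begin{theorem}
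Let $\beta>1$, let $m$ be any equilibrium magnetization, and let $f\in C^1[-1,1]$ be odd. Write $f(m)=(f(m_i))_i$ and $c_f=\beta^2\E[f'(M_q)R^2]$, so that $c_f=1$ for $f(x)=x$. The limits below are deterministic and do not depend on the choice of $m$.

\emph{(a)} The lowest eigenvalue of $A$ tends to $0$. The measures
\[
\frac1N\sum_i\delta_{\lambda_i},\qquad \frac1N\sum_i\big(f(m)\cdot e_i\big)^2\delta_{\lambda_i}
\]
converge weakly to measures $\rho$ and $\mu_f$ on $[0,\infty)$, and as $\lambda\downarrow0$
\begin{equation}
\frac{\rho[0,\lambda]}{\lambda^{3/2}}\to\frac{2\rho_0}{3\pi},\qquad
\frac{\mu_f[0,\lambda]}{\lambda^{1/2}}\to\frac{2\rho_0}{\pi}\,\frac{c_f^2}{x_1}.
\label{edge}
\end{equation}
In particular (\ref{equi}) holds, with $\lambda$ running over the continuity points of the limit measures.

\emph{(b)} For $\eta>0$, $\la m,(B+\eta)^{-1}m\ra$ has a limit $H(\eta)$, and
\[
1-2\beta^2H(\eta)\sim\frac{x_1}{\sqrt{4+2x_1}}\,\sqrt\eta\qquad(\eta\downarrow0).
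\]

\emph{(c)} The lowest eigenvalue of $A-\theta mm^T/N$ tends to $0$ if $\theta\le0$. If $\theta>0$ it is isolated and tends to $-\eta_\theta<0$, and its unit eigenvector $e$ satisfies $(m\cdot e)^2/N\to\Omega_\theta>0$. As $\theta\downarrow0$,
\[
\eta_\theta\sim(\rho_0/x_1)^2\theta^2,\qquad \Omega_\theta\sim2(\rho_0/x_1)^2\theta .
\]
\end{theorem}

We first need to know that $q$ is the largest self-overlap available at no cost in free energy. We write $D$ for the relative entropy and $m_\pi$ for the barycenter of a probability measure $\pi$ on $\{\pm1\}^N$.

\begin{lemma}
\label{lem:radius}
For $s\ge q$ we have $0<\Gamma'(s)\le e^{-\beta^2(s-q)/2}$. If $\pi$ is a random measure with $\E D(\pi\|G_J)=o(N)$, then $\E(|m_\pi|^2-q)_+\to0$.
\end{lemma}

\begin{proof}
By Girsanov's theorem and (\ref{pde}), the law of $X$ up to time $s\ge q$ has density $\exp[\Phi(s,X_s)-\int_{[0,q]}\Phi(t,X_t)d\zeta(t)]$ with respect to that of $\beta W$. Hence, as in \cite{AC,Lop}, $X_s$ has density $e^{\Phi(s,\cdot)}(p_0*\varphi_\tau)$. Here $\varphi_\tau$ is the Gaussian density of variance $\tau=\beta^2(s-q)$, and $p_0$ is positive, even and, by Pr\'ekopa's theorem, log-concave. Therefore
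\[
\Gamma'(s)=\beta^2\E\cosh^{-4}X_s=Ce^{-\tau/2}\int(p_0*\cosh^{-3})\,\varphi_\tau\,dx .
\]
The convolution is even and log-concave, so it is largest at $0$. Since $\Gamma'(q)=1$, the first claim follows.

For $s\in[q,1]$ let $Z_2(s)$ be the partition function of two replicas with overlap $s$. We use the Guerra--Talagrand bound \cite[Theorem 6]{Chen}, with equal fields and parameter $\zeta/2$ up to time $s$, and independent fields and parameter $1$ afterwards. For every real $t$ it reads
\[
N^{-1}\E\log Z_2(s)\le2\mathcal P+2\big(\Phi_t(0,0)-\Phi(0,0)\big)-ts ,
\]
where $\Phi_t$ solves the equation in (\ref{pde}) on $[0,s]$ with final value $\Phi(s,x)+\frac12\log(\cosh t+\tanh^2x\,\sinh t)$. Because $\zeta\le1$, the process $e^{2(\Phi_t-\Phi)}$ is a submartingale along $X$. Hence
\[
2(\Phi_t-\Phi)(0,0)\le\log(\cosh t+\Gamma(s)\sinh t)\le t\Gamma(s)+t^2/2,
\]
and $N^{-1}\E\log Z_2(s)\le2\mathcal P-(s-\Gamma(s))^2/2$. By Gaussian concentration and the Parisi formula, $G_J^{\otimes2}(\la\sigma,\sigma'\ra\ge q+\eps)\le e^{-c_\eps N}$ with probability tending to one. Now apply the entropy inequality
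\begin{equation}
\nu(E)\log\frac1{\nu'(E)}\le D(\nu\|\nu')+\log2
\label{entin}
\end{equation}
to $\nu=\pi^{\otimes2}$ and $\nu'=G_J^{\otimes2}$, and recall that $|m_\pi|^2$ is the mean overlap under $\pi^{\otimes2}$.
\end{proof}

We call a random measure $\pi$ a \emph{state} if $\E D(\pi\|G_J)=o(N)$ and $\E|m_\pi|^2\to q$. Expanding a square and using the lemma we obtain the following criterion.

\begin{quote}
$(*)$ If $\E D(\pi\|G_J)=o(N)$, and a random $m\in[-1,1]^N$ satisfies $|m|^2\to q$ and $\liminf\E\la m_\pi,m\ra\ge q$, then $\pi$ is a state and $|m-m_\pi|\to0$.
\end{quote}

For an equilibrium magnetization $m$, let $\pi$ be $G_J$ conditioned on $\la\sigma,m\ra\ge q-\eps_N$, with $\eps_N\to0$ slowly (and $\pi=G_J$ if this set is empty). Then $D(\pi\|G_J)/N$ tends to zero and is bounded by $\log2+\beta\|J\|$, so $(*)$ applies. Thus every equilibrium magnetization is within $o(1)$ of the barycenter of a state. Conversely, for a state, $\pi(\la\sigma,m_\pi\ra\ge q-\eps)$ stays bounded below with high probability. By (\ref{entin}) its barycenter satisfies the two conditions of the definition.

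\section{The Reference State}
\label{sec:ref}

We build a state by the incremental scheme of Montanari \cite{Mon}, which was inspired by Subag \cite{Sub}, and analyze it by Bolthausen's conditioning \cite{Bol}. Beyond time $q$ we feed the scheme with independent noise, in the spirit of algorithmic stochastic localization \cite{EMS}.

We begin with an expression for $\mathcal P$. The process $S_s=\Phi(s,X_s)-X_sM_s$ satisfies $\frac d{ds}\E S_s=-\beta^2(\zeta\Gamma/2+\E U_s)$. For $s\ge q$ we have $\E U_s=1-\Gamma(s)$, and $S_s-\beta^2(1-s)/2$ is the entropy of a spin with mean $M_s$. The mean of this entropy therefore decreases at the rate $\beta^2(1-\Gamma)/2$. It follows that $\Gamma(\infty)=1$, so that $M_\infty=\pm1$. Integrating from $0$ to $\infty$ we get
\begin{align}
\mathcal P&=\beta^2\int_0^q\E U_s\,ds+\frac{\beta^2}4(1-q)^2+\frac{\beta^2}2\int_q^\infty(1-\Gamma)\,ds\nonumber\\
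&=\beta^2\int_0^\infty\E U_s\,d\Gamma(s)+\frac{\beta^2}2\int_q^\infty(1-\Gamma)(1-\Gamma')\,ds .
\label{split}
\end{align}
The last two terms will be the energy and the entropy of our state.

By Lemma \ref{lem:radius} we can write $W=V+\tilde V$, where $V$ and $\tilde V$ are independent Gaussian martingales with variances $\Gamma(s)$ and $s-\Gamma(s)$. Note that $\tilde V=0$ on $[0,q]$. Fix an integer $n$ and put $\gamma=q/n$ and $K=\lceil1/\gamma\rceil$. Define $t_j$ by $\Gamma(t_j)=j\gamma$ for $0\le j<K$, and $t_K=\infty$; thus $t_n=q$. With $\gamma_j=\Gamma(t_j)-\Gamma(t_{j-1})$ let
\[
Y_0=1,\qquad Y_j=\frac{M_{t_j}-M_{t_{j-1}}}{\sqrt{\gamma_j}},\qquad Z_j=\frac{V_{t_j}-V_{t_{j-1}}}{\sqrt{\gamma_j}}\qquad(1\le j\le K).
\]
The $Y_j$ are orthonormal, the $Z_j$ are independent standard Gaussians, and
\[
\E Z_iY_j=b_j\delta_{ij},\qquad b_j=\frac\beta{\gamma_j}\int_{t_{j-1}}^{t_j}\E U_s\,d\Gamma(s)\in[0,1].
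\]
The path $V$ is determined by the $Z_j$ and by its bridges on the intervals $[t_{j-1},t_j]$, which are independent of the $Z_j$. So $Y_j$ is a function of $Z_1,\dots,Z_j$, of the bridges, and of $\tilde V$ up to time $t_j$.

Now give each of the $N$ sites its own bridges and its own copy of $\tilde V$, and take standard Gaussian vectors $\xi_j$, all independent of each other and of $J$. Given $z_1,\dots,z_j\in\mathbb R^N$, let $u_j$ be the vector obtained by evaluating $Y_j$ at each site, with $z_1,\dots,z_j$ in place of $Z_1,\dots,Z_j$. Let $\hat u_0,\dots,\hat u_j$ be the Gram--Schmidt orthonormalization of $u_0,\dots,u_j$ for $\la\cdot,\cdot\ra$, completed by a fixed rule in case of degeneracy. Let $\Pi_j$ be the projector on their span. For $0\le j\le K$ put
\[
z_{j+1}=(1-\Pi_j)J\hat u_j+\Pi_j\xi_{j+1}.
\]

Condition on the bridges, the $\tilde V$'s, $\xi_1,\dots,\xi_j$ and $J\hat u_0,\dots,J\hat u_{j-1}$. Then $(1-\Pi_{j-1})J(1-\Pi_{j-1})$ is the compression of a GOE matrix, and so $z_{j+1}$ is standard Gaussian. Hence the sites carry exactly independent copies of the process of section \ref{sec:states}. We denote by $\mathbf M_s$ and $\tilde{\mathbf V}_s$ the vectors of these copies, and put
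\[
m^*=\mathbf M_q,\qquad \sigma^*=\mathbf M_\infty=\sum_{j=1}^K\sqrt{\gamma_j}\,u_j\in\{\pm1\}^N .
\]
The law of large numbers gives $|\hat u_j-u_j|\to0$. Also $\la\hat u_j,J\hat u_j\ra\to0$, and $\la\hat u_i,J\hat u_j\ra=\la z_{i+1},\hat u_j\ra$ for $i<j$. Therefore
\begin{equation}
|Ju_j-z_{j+1}-b_ju_{j-1}|\to0,
\label{amp}
\end{equation}
the last term being absent for $j=0$.

Let $\mathcal H$ be generated by $J$, the bridges and the $\xi_j$, and let $\pi^*$ be the law of $\sigma^*$ given $\mathcal H$.

\begin{proposition}
\label{prop:ref}
If $n=n(N)\to\infty$ slowly enough, then $\pi^*$ is a state and $|m^*-m_{\pi^*}|\to0$.
\end{proposition}

\begin{proof}
Keep $n$ fixed at first. By (\ref{amp}) and uniform integrability,
\[
\tfrac12\E\la\sigma^*,J\sigma^*\ra\to\sum_{j=2}^K\sqrt{\gamma_j\gamma_{j-1}}\,b_j\ge\beta\int_0^\infty\E U_s\,d\Gamma(s)-\gamma .
\]
The process $\tilde{\mathbf V}$ is independent of $\mathcal H$, and $\mathbf M$ is adapted to its filtration enlarged by $\mathcal H$. For a fixed $\tau\in\{\pm1\}^N$ let $\mathcal E_\tau$ be the stochastic exponential of $\beta\int_0^t(\tau-\mathbf M_s)\cdot d\tilde{\mathbf V}_s$. Then $\E[\mathcal E_\tau|\mathcal H]=1$, and so
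\[
\E[\pi^*(\sigma^*)\mathcal E_{\sigma^*}]\le\E\sum_\tau\pi^*(\tau)\mathcal E_\tau=1 .
\]
By Jensen's inequality the mean entropy of $\pi^*$ is at least
\begin{align*}
\E\log\mathcal E_{\sigma^*}&=N\beta\,\E[M_\infty\tilde V_t]-\frac{N\beta^2}2\int_q^t\E(M_\infty-M_s)^2(1-\Gamma')\,ds\\
&=\frac{N\beta^2}2\int_q^t(1-\Gamma)(1-\Gamma')\,ds .
\end{align*}
Let $t\to\infty$. With (\ref{split}) we get $\limsup N^{-1}\E D(\pi^*\|G_J)\le\beta\gamma$. Finally $m^*$ is $\mathcal H$-measurable, $|m^*|^2\to q$ and $\E\la\sigma^*,m^*\ra=q$, so $(*)$ applies.
\end{proof}

\section{The Comparison between States}
\label{sec:comp}

In zero field all the states are equivalent, up to a gauge transformation and a negligible change of the couplings. We write $\|\cdot\|_F$ for the Frobenius norm.

\begin{proposition}
\label{prop:comp}
Let $\pi$ and $\pi'$ be states for the couplings $J$ and $J'$. The pairs $(J,\pi)$ and $(J',\pi')$ can be coupled so that, for a random diagonal matrix $O$ with entries $\pm1$,
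\[
\|J-OJ'O\|_F\to0,\qquad |m_\pi-Om_{\pi'}|\to0 .
\]
\end{proposition}

\begin{proof}
Put $J^\sigma_{ij}=\sigma_iJ_{ij}\sigma_j$. If $\sigma$ is drawn from $G_J$, the law $\nu$ of $J^\sigma$ has density proportional to
\[
\exp\Big[-\frac N4\|J\|_F^2+\frac\beta2\sum_{ij}J_{ij}-\log Z(J)\Big].
\]
Since $\log Z$ is convex, the exponent is uniformly concave with constant $N/2$. Talagrand's transport inequality, in the form of \cite{OV}, then bounds the quadratic Wasserstein distance by $W_2^2(\nu',\nu)\le4D(\nu'\|\nu)/N$ for every $\nu'$.

If $\sigma$ is drawn from $\pi$ instead, the law of $J^\sigma$ has relative entropy at most $\E D(\pi\|G_J)=o(N)$ with respect to $\nu$. The same holds for $J'^{\sigma'}$, with $\sigma'$ drawn from $\pi'$. Hence $(J,\pi,\sigma)$ and $(J',\pi',\sigma')$ can be coupled so that $\E\|J^\sigma-J'^{\sigma'}\|_F^2\to0$. This is the first claim, with $O_{ii}=\sigma_i\sigma'_i$.

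Let $\mathcal K_J=\{m_\varpi:D(\varpi\|G_J)\le\delta N\}$. The image of $\pi'$ under $O$ has relative entropy at most $D(\pi'\|G_{J'})+\beta N\|J-OJ'O\|$ with respect to $G_J$. So $Om_{\pi'}\in\mathcal K_J$ with high probability, if $\delta=\delta_N\to0$ slowly. For a standard Gaussian vector $\xi$ and $t>0$,
\[
t\,\xi\cdot m_\varpi\le D(\varpi\|G_J)+\log\sum_\sigma G_J(\sigma)e^{t\xi\cdot\sigma}.
\]
Averaging and optimizing in $t$ gives $\E_\xi\sup_{x\in\mathcal K_J}\xi\cdot x\le N\sqrt{2\delta}$. By Sudakov's minoration, $\mathcal K_J$ has a $\delta^{1/4}$-net for the norm $|\cdot|$, depending only on $J$, with at most $e^{C\sqrt\delta N}$ points.

Let $\hat m$ be the point of the net nearest to $Om_{\pi'}$, and let $\hat\pi$ be the law of $\sigma$ given $(J,\pi,\hat m)$. Given $J$ the entropy of $\hat m$ is $o(N)$, so $\E D(\hat\pi\|G_J)=o(N)$ by the chain rule. Moreover
\[
\E\la m_{\hat\pi},\hat m\ra=\E\la\sigma,\hat m\ra=\E\la\sigma',m_{\pi'}\ra+o(1)\to q .
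\]
By $(*)$, $\hat\pi$ is a state and $|m_{\hat\pi}-\hat m|\to0$. Since $m_\pi$ is a conditional expectation of $m_{\hat\pi}$, we also have $\E|m_{\hat\pi}-m_\pi|^2=\E|m_{\hat\pi}|^2-\E|m_\pi|^2\to0$.
\end{proof}

The condition $\E|m_\pi|^2\to q$ was used only in the last sentence. Taking $\pi=G_J$ and $\pi'=\pi^*$, we see that the Gibbs measure is a mixture of $e^{o(N)}$ measures $\hat\pi$, and that a component drawn according to its weight is a state.

This justifies the example of section \ref{sec:states}. Let $y_t=t\sigma+\sqrt t\,\xi$ with $\sigma$ drawn from $G_J$. The law of $\sigma$ given $(J,y_t)$ is the Gibbs measure $\pi_t$ in the field $y_t$, and $\E|m_{\pi_t}|^2$ increases with $t$. The relation between mutual information and mean square error \cite{GSV} gives
\[
\frac{Nt}2\big(1-\E|m_{\pi_t}|^2\big)\le I(\sigma;y_t|J)\le I(\sigma;y_t|J,\hat m)+o(N)\le\frac{Nt}2(1-q)+o(N).
\]
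Since $\E D(\pi_t\|G_J)=I(\sigma;y_t|J)$, Lemma \ref{lem:radius} shows that $\pi_t$ is a state when $t\to0$ slowly.

\section{The Effective Hessian (I)}
\label{sec:eff1}

For $\eta>0$ define $\kappa>0$, $R_\kappa$ and $g$ by
\[
\eta=\beta^2\kappa^2\,\E\frac{R^3}{1+\kappa R},\qquad R_\kappa=\frac R{1+\kappa R},\qquad g=\E R_\kappa .
\]
The map $\kappa\mapsto\eta$ is an analytic bijection of $(0,\infty)$ with positive derivative. From $\beta^2\E R^2=1$ we get
\begin{equation}
\kappa=\eta+\beta^2(1-q-g),\qquad \eta\sim\beta^2w\kappa^2\quad(\eta\downarrow0).
\label{kappa}
\end{equation}

Let $\mathcal L$ be the space of square integrable functionals of $(W_s)_{s\le q}$. For $v\in\mathcal L$ let $v_s=v_0+\int_0^sa\,dW$ be the martingale with final value $v$, and put
\[
\phi_s=\beta\,\E[a_sU_s],\qquad \Psi_s=\int_0^s\phi=\E[v_sM_s].
\]
For $p\in L^2[0,q]$ we define
\begin{equation}
Q(v,p)=\E\frac{v^2}{R_\kappa}-2\beta\,\E\Big[v\int_0^qp\,dW\Big]+\beta^2g\int_0^qp^2-2\beta^2\Psi_q^2 .
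\label{form}
\end{equation}
The effective Hessian is the form $Q(v)=Q(v,\phi)$. Its last term comes from the term of rank one in $A$. We also need the discrete version $Q_n(v)=Q(v,p^n)$, where
\[
p^n=y_j/\sqrt\gamma\ \text{ on }(t_j,t_{j+1}],\qquad y_j=\E[vY_j],\qquad 0\le j<n .
\]
The associated operators $\mathcal A$ and $\mathcal A_n$ are bounded perturbations of the multiplication by $1/R$. So it suffices to estimate the forms on variables $v$ with all moments finite, which are dense in the form domain.

Let $\Lambda=\Phi'''/\Phi''$ and $\omega=\Lambda'+2\zeta\Phi''$, both evaluated along $X$. By (\ref{ito}),
\[
\Phi''(s,x)=\E\Big[\cosh^{-2}(X_q)\,e^{\beta^2\int_s^q\zeta U}\,\Big|\,X_s=x\Big].
\]
The flow of $X$ has bounded derivatives in $x$, so differentiation gives $|\partial_x^j\Phi''|\le C_j\Phi''$. Hence $\Lambda$ and its spatial derivatives are bounded, and $\sup_{s\le q}1/U_s$ has all moments. The local martingales below are therefore martingales.

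\begin{proposition}
\label{prop:sos}
Let $v$ have all moments finite, and put
\[
k_s=\kappa+\ell_s,\qquad a^\perp=a-\beta\phi U,\qquad \alpha=\beta\Lambda v-\beta^3\Psi U\omega .
\]
Then
\begin{equation}
Q(v)=\Big(\frac1{U_0}+k_0\Big)v_0^2+\int_0^q\Big\{\E\frac{(a_s^\perp-\alpha_s)^2}{U_s}+k_s\,\E(a_s^\perp)^2+\eta\,\phi_s^2\Big\}ds .
\label{sos}
\end{equation}
Moreover $\mathcal A\ge\eta$ and $\mathcal A_n\ge\eta-C\sqrt\gamma$.
\end{proposition}

\begin{proof}
We treat a general $p$. Put $P_s=\int_0^sp$, $\tilde a=a-\beta\Lambda v-\beta pU$, $\Xi=\E[\Lambda v]$ and $\Theta=\E[U\Lambda']$. From (\ref{ito}),
\[
d\frac1U=\beta^2\Big(\zeta+\frac{\Lambda^2}U\Big)ds-\frac{\beta\Lambda}U\,dW,\qquad
d\Lambda=-\beta^2\Lambda\omega\,ds+\beta\Lambda'dW .
\]
The first equation gives
\begin{align}
\frac d{ds}\E\frac{v^2}U&=\E\frac{(a-\beta\Lambda v)^2}U+\beta^2\zeta\,\E v^2\nonumber\\
&=\E\frac{\tilde a^2}U+2\beta p\,\E a-2\beta^2p\,\Xi-\beta^2p^2\E U+\beta^2\zeta\,\E v^2 .
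\label{d1}
\end{align}
The second, together with $\beta^2\E U^2=1$, gives
\[
\dot\Xi=\beta\,\E[\tilde a\omega]+\beta^2p\,\Theta+2\zeta(p-\phi).
\]
Next, $U\Lambda'=U''-U'^2/U$. The drift of $U''$ is $-\beta^2\zeta(4UU''+3U'^2)$, and that of $U'^2/U$ is $\beta^2U\Lambda'^2-5\beta^2\zeta U'^2$. Using $UU''=U^2\Lambda'+U'^2$ and then the second identity in (\ref{marg}),
\[
\dot\Theta=-\beta^2\E\big[U\Lambda'^2+4\zeta U^2\Lambda'+2\zeta U'^2\big]=-\beta^2\E[U\omega^2].
\]
Combining the last two displays,
\begin{multline}
\frac d{ds}\big(2\beta^2P\,\Xi-\beta^4P^2\Theta\big)\\
=2\beta^2p\,\Xi+2\beta^3P\,\E[\tilde a\omega]+\beta^6P^2\E[U\omega^2]+4\beta^2\zeta P(p-\phi).
\label{d2}
\end{multline}
At $s=q$ we have $\Lambda=-2M_q$ and $\Lambda'=-2R$. So the bracket on the left of (\ref{d2}) goes from $0$ at $s=0$ to $2\beta^2P_q^2-4\beta^2P_q\Psi_q$ at $s=q$.

We add (\ref{d1}) and (\ref{d2}) and integrate over $[0,q]$. We use $\beta^2\int\zeta\,\E v_s^2=\ell_0v_0^2+\int\ell\,\E a^2$, the third identity in (\ref{marg}), and (\ref{kappa}). The result is
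\begin{align}
Q(v,p)={}&\Big(\frac1{U_0}+k_0\Big)v_0^2+\int_0^q\Big\{\E\frac{(\tilde a+\beta^3PU\omega)^2}U+k(\E a^2-p^2)+\eta p^2\Big\}ds\nonumber\\
&+4\beta^2\int_0^q\zeta P(p-\phi)\,ds-2\beta^2(P_q-\Psi_q)^2 .
\label{gen}
\end{align}
For $p=\phi$ the second line vanishes and $\E a^2-\phi^2=\E(a^\perp)^2$. This is (\ref{sos}), and $\mathcal A\ge\eta$ follows from $k\ge\eta$.

Now take $p=p^n$. We have $y_0=v_0$, and $y_j=\gamma^{-1/2}\int_{t_{j-1}}^{t_j}\phi$ for $j\ge1$, so that $y_j^2\le\int_{t_{j-1}}^{t_j}\E a^2$. As $k-\eta$ is nonnegative and decreasing,
\[
\int_0^q(k-\eta)p^2\le(k_0-\eta)v_0^2+\int_0^q(k-\eta)\E a^2 .
\]
Thus the first line of (\ref{gen}) is at least $\eta\|v\|_2^2$. Also $\sup|P-\Psi|\le C\sqrt\gamma\|v\|_2$, and $\zeta P$ has total variation at most $C\|v\|_2$. After an integration by parts the second line is $O(\sqrt\gamma)\|v\|_2^2$.
\end{proof}

For odd $f$ we write $f$ also for $f(M_q)\in\mathcal L$, and define
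\begin{equation}
\chi_f(\eta)=\E[f\mathcal A^{-1}f]=\sup_{v\ne0}\frac{(\E[fv])^2}{Q(v)} .
\label{chi}
\end{equation}
We claim that
\begin{equation}
\E[f\mathcal A_n^{-1}f]\to\chi_f(\eta)\qquad(n\to\infty).
\label{disc}
\end{equation}
Indeed $\mathcal A$ commutes with the reflection $W\to-W$, so $v=\mathcal A^{-1}f$ is odd and $v_0=0$. For this $v$ we have $p^n\to\phi$ in $L^2[0,q]$. The maps $v\mapsto p^n$ are contractions, and their adjoints converge strongly to $h\mapsto\int h\,dM$, which is the adjoint of $v\mapsto\phi$. By (\ref{form}), $(\mathcal A_n-\mathcal A)v\to0$. Hence $\mathcal A_n^{-1}f-v=\mathcal A_n^{-1}(\mathcal A-\mathcal A_n)v\to0$.

\section{The Effective Hessian (II)}
\label{sec:eff2}

We now show that $\chi_f$ is the limit of the resolvent of $A$. Proposition \ref{prop:comp} controls $m$ only in mean square, and the diagonal of $A$ is unbounded. We therefore need a uniform version of standard facts on the deformed GOE.

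Let $\tilde J$ be a GOE matrix. We identify $r\in(0,1]^N$ with a diagonal matrix and put
\[
\Delta=r^{-1}+\beta^2(1-q)+\eta,\qquad T=\Delta-\beta\tilde J,\qquad r_\kappa=r/(1+\kappa r).
\]

\begin{lemma}
\label{lem:rmt}
Fix $\eta>0$. Let $r^*\in(0,1]^N$ be deterministic, with empirical law tending to that of $R$. Let $\delta_N\to0$, and let $E$ be a deterministic subspace of dimension $o(N)$. Then, uniformly over $|r-r^*|\le\delta_N$ and over $F,u\in E$ of norm at most $1$, we have $T\ge\eta-o(1)$, $N^{-1}\mathrm{Tr}\,T^{-1}\to g$, and
\begin{multline}
\la F-\beta\tilde Ju,T^{-1}(F-\beta\tilde Ju)\ra\\
=\la F-\beta^2gu,r_\kappa(F-\beta^2gu)\ra+\beta^2g|u|^2+o(1).
\label{iso}
\end{multline}
\end{lemma}

\begin{proof}
First let $r,F,u$ be deterministic. By the Sudakov--Fernique inequality the mean of the largest eigenvalue of $\beta\tilde J-r^{-1}$ is at most
\[
\E\sup_v\big[2\beta\la\xi,v\ra-\la v,r^{-1}v\ra\big]=\frac{\beta^2}N\sum_ir_i\to\beta^2(1-q).
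\]
Gaussian concentration gives $T\ge\eta-\eps$ outside an event of probability $e^{-c_\eps N}$.

Put $g_N=N^{-1}\mathrm{Tr}\,T^{-1}$. Schur's formula and the concentration of quadratic forms give $(T^{-1})_{ii}=(\Delta_i-\Sigma_i)^{-1}$ with $\max_i|\Sigma_i-\beta^2g_N|\to0$. For large $\eta$ the resulting equation for $g_N$ is a contraction, and $g_N\to g$ because $\Delta-\beta^2g=r_\kappa^{-1}$. Vitali's theorem extends this to all $\eta>0$.

Consider the three matrices
\[
T^{-1},\qquad \beta T^{-1}\tilde J=T^{-1}\Delta-1,\qquad \beta^2\tilde JT^{-1}\tilde J=\Delta T^{-1}\Delta-\Delta-\beta\tilde J .
\]
Their diagonal entries are
\[
\frac1{\Delta_i-\Sigma_i},\qquad \frac{\Sigma_i}{\Delta_i-\Sigma_i},\qquad \Sigma_i+\frac{\Sigma_i^2}{\Delta_i-\Sigma_i}-\beta\tilde J_{ii},
\]
which are uniformly close to those of $r_\kappa$, $\beta^2gr_\kappa$ and $\beta^2g+\beta^4g^2r_\kappa$. On the event $\{T\ge\eta/2,\ \|\tilde J\|\le3\}$ the three matrices are bounded Lipschitz functions of $\tilde J$, uniformly in $r$. The event is invariant under conjugation by sign matrices, so their means on it are diagonal. By Gaussian concentration, all the claims hold up to an error $\eps$ outside an event of probability $e^{-c_\eps N}$.

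It remains to take a union bound. At any fixed precision the unit ball of $E$ has a net with $e^{o(N)}$ points. So does the set of admissible $r$ in the maximum norm, because $r$ differs appreciably from $r^*$ on only $o(N)$ sites. To pass from the net to all $r$, write $C=T-r^{-1}$ and
\[
T^{-1}=r^{1/2}(1+r^{1/2}Cr^{1/2})^{-1}r^{1/2}.
\]
The matrix $C$ is bounded and independent of $r$. At a point of the net, $T\ge\eta/2$ implies $1+r^{1/2}Cr^{1/2}\ge(1+2\|C\|/\eta)^{-1}$. So $T$ remains positive nearby and $T^{-1}$ is uniformly continuous there.
\end{proof}

\begin{proposition}
\label{prop:res}
Let $m$ be an equilibrium magnetization and let $f\in C^1[-1,1]$ be odd. Then $A\ge-o(1)$, and for every $\eta>0$
\[
N^{-1}\mathrm{Tr}\,(A+\eta)^{-1}\to g(\eta),\qquad \la f(m),(A+\eta)^{-1}f(m)\ra\to\chi_f(\eta).
\]
\end{proposition}

\begin{proof}
Fix $\eta$ and build the reference state, with couplings $J^*$. We let $n\to\infty$ so slowly that $n=o(N)$ and Proposition \ref{prop:ref} applies. We also require that (\ref{amp}) and the laws of large numbers used below hold uniformly over coefficient vectors of unit length; for each $n$ this involves finitely many limits.

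Since $f$ is odd, the claims are gauge invariant. By Proposition \ref{prop:comp} we may therefore suppose that $\|J-J^*\|\to0$ and $|m-m^*|\to0$. Put $r_i=1-m_i^2$ and $r^*_i=1-m_i^{*2}$.

We condition on the first $n$ steps of the construction, as is done in \cite{Cel,GSS} for replica symmetric problems. These steps determine $z_1,\dots,z_n$, $u_0,\dots,u_n$ and $m^*$. The compression of $J^*$ by $1-\Pi_{n-1}$ equals that of a GOE matrix $\tilde J$ independent of them. For $v\in\mathbb R^N$ put
\[
y_j=\la\hat u_j,v\ra\quad(0\le j\le n),\qquad u=\sum_{j<n}y_j\hat u_j,\qquad z=\sum_{j<n}y_jz_{j+1}.
\]
We expand $\la v-u,(J^*-\tilde J)(v-u)\ra=0$ and use (\ref{amp}). The terms containing the $b_j$ cancel and $\la u,\tilde Ju\ra=o(1)|u|^2$, so that
\[
\la v,J^*v\ra=\la v,\tilde Jv\ra+2\la z-\tilde Ju,v\ra+o(1)|v|^2 .
\]
Hence $A+\eta$ differs by $o(1)$ in norm from the matrix $\hat A$ defined by
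\[
\la v,\hat Av\ra=\la v,Tv\ra-2\beta\la z-\tilde Ju,v\ra-2\beta^2\bar y^2,\qquad \bar y=\sqrt\gamma\sum_{j=1}^ny_j .
\]

For real $t$ let $S_N(t,y)$ be the minimum of $\la v,\hat Av\ra-2t\la f(m^*),v\ra$ at fixed $y\in\mathbb R^{n+1}$. Since $T>0$, Lagrange duality gives
\[
S_N(t,y)=\max_{\psi\in\mathbb R^{n+1}}\Big\{2\psi\cdot y-\la F-\beta\tilde Ju,T^{-1}(F-\beta\tilde Ju)\ra\Big\}-2\beta^2\bar y^2,
\]
with $F=tf(m^*)+\beta z+\sum_{j\le n}\psi_j\hat u_j$. We apply (\ref{iso}) and shift $\psi_j$ by $\beta^2gy_j$ for $j<n$. The vector that remains has the single-site variable
\[
\mathsf F=tf(M_q)+\beta\sum_{j<n}y_jZ_{j+1}+\sum_{j\le n}\psi_jY_j .
\]
By Burkholder's inequality $\|\mathsf F\|_4\le C(|t|+\|y\|+\|\psi\|)$, uniformly in $n$. So the Cauchy--Schwarz inequality lets us replace $r_\kappa$ by $r_\kappa^*$, after which the law of large numbers applies. Up to an error $o(1)(t^2+\|y\|^2+\|\psi\|^2)$ inside the maximum, we obtain
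\begin{equation}
S(t,y)=\max_\psi\big\{2\psi\cdot y-\E[R_\kappa\mathsf F^2]\big\}+\beta^2g\sum_{j<n}y_j^2-2\beta^2\bar y^2 .
\label{schur}
\end{equation}

The concavity in $\psi$ is uniform in $n$. Indeed, for $Y=\sum\psi_jY_j$,
\[
\|\psi\|^4\le\E[R_\kappa Y^2]\;\E[Y^2/R_\kappa]\le C\,\E[R_\kappa Y^2]\,\|\psi\|^2 .
\]
Consequently $S_N(t,y)=S(t,y)+o(1)(t^2+\|y\|^2)$. By the same duality in $\mathcal L$, expression (\ref{schur}) is exactly the minimum of $Q_n(v)-2t\,\E[fv]$ under the constraints $\E[vY_j]=y_j$, $0\le j\le n$.

Take $t=0$. Proposition \ref{prop:sos} gives $S(0,y)\ge(\eta-o(1))\|y\|^2$, so $\hat A\ge0$ with high probability. As $\eta$ is arbitrary, $A\ge-o(1)$, and then $\hat A\ge\eta-o(1)$. Next take $t=1$ and minimize over $y$. This gives
\[
\la f(m^*),\hat A^{-1}f(m^*)\ra=\E[f\mathcal A_n^{-1}f]+o(1),
\]
and (\ref{disc}) yields the second limit. The first follows from Lemma \ref{lem:rmt}, because $\hat A-T$ has rank $O(n)$.
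\end{proof}

\section{The Isolated Eigenvalue}
\label{sec:iso}

We write $\chi$ for $\chi_f$ with $f(x)=x$, so that $\chi=\sup\Psi_q^2/Q(v)$. By the Sherman--Morrison formula and Proposition \ref{prop:res}, the limit $H(\eta)$ exists and
\begin{equation}
1-2\beta^2H(\eta)=\frac1{1+2\beta^2\chi(\eta)} .
\label{sm}
\end{equation}
Condition (\ref{abm}) thus means that $\chi$ diverges at $\eta=0$. We will see that the divergence comes from the overlaps $s$ with $q-s$ of order $\kappa$.

\begin{proposition}
\label{prop:sing}
For odd $f\in C^1[-1,1]$, $\ \sqrt\eta\,\chi_f(\eta)\to c_f^2\rho_0/x_1$ as $\eta\downarrow0$.
\end{proposition}

\begin{proof}
We start with $f(x)=x$. By (\ref{kappa}) the claim is $\kappa\chi\to1/(\beta^4wx_1)$. Note that $k_s\asymp\kappa+q-s$. Write $Q=Q(v)$ and
\[
I_s=\int_0^s\phi^2,\qquad \hat v_s=\int_0^s\phi\,dM,\qquad \hat\alpha=\beta\Lambda\hat v-\beta^3\Psi U\omega .
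\]
The processes $\hat v$ and $\hat\alpha$ are linear in $\phi$. They satisfy $\|\hat v_s\|_2^2=I_s$, $\|\hat v_s\|_4^2\le CI_s$ and $\E\hat\alpha_s^2\le CI_s$.

\medskip\noindent\emph{Elimination of $a^\perp$.}
Since $k$ decreases and $v_s-\hat v_s=v_0+\int_0^sa^\perp dW$, formula (\ref{sos}) gives $k_s\E(v_s-\hat v_s)^2\le Q$. Hence $k_s\E(\alpha_s-\hat\alpha_s)^2\le CQ$. Because $U\le1$, we also have
\[
\frac{(a^\perp-\alpha)^2}U+k(a^\perp)^2\ge\frac k{1+k}\,\alpha^2 .
\]
It follows that for $\kappa\le\eps\le q$
\begin{equation}
\int_{q-\eps}^qk_s\,\E\hat\alpha_s^2\,ds+\eta I_q\le(1+C\sqrt\eps)\,Q .
\label{e1}
\end{equation}

\medskip\noindent\emph{A rough bound.}
There are $c,\eps_0>0$ such that $\E\hat\alpha_s^2\ge cI_s$ for all $\phi$ and all $s\in[q-\eps_0,q)$. Otherwise we could find a sequence of times $s\uparrow q$ and of functions $\phi$ with $I_s=1$, $\Psi_s$ convergent and $\|\hat\alpha_s\|_2\to0$. Along it $\Lambda_s\to-2M_q$ and $U_s\omega_s\to-2(1-x_1)R^2$. So $\hat v_s$ would converge in probability to a multiple of $R^2/M_q$. By the bound in $L^4$ the convergence holds in $L^2$, and the limit has norm $1$. This is impossible: $X_q$ has a positive continuous density, so $R^2/M_q$ is not square integrable.

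We insert this bound in (\ref{e1}) with $\eps=\eps_0$, exchange the integrals and use $\eta\asymp\kappa^2$. For small $\kappa$ we get
\begin{equation}
\int_0^qk_s^2\phi_s^2\,ds\le CQ .
\label{e2}
\end{equation}

\medskip\noindent\emph{The layer near $q$.}
Suppose that $\phi$ vanishes on $[0,q-\eps]$. Then $\Psi_s^2\le\eps I_s$. In $\E[\Lambda_s^2\hat v_s^2]$ we can replace $\Lambda_s$ by $\Lambda_{q-\eps}$, with an error $o_\eps(1)I_s$. It\^o's isometry and $\E[\Lambda_q^2U_q^2]=2x_1w$ then give
\begin{equation}
\E\hat\alpha_s^2=\big(2\beta^4x_1w+o_\eps(1)\big)I_s .
\label{e3}
\end{equation}
Since $\dot k=-\beta^2\zeta$, we have for $t\in[q-\eps,q]$ and $\kappa\le\eps$
\begin{equation}
\eta+2\beta^4x_1w\int_t^qk_s\,ds=\big(1+o_\eps(1)\big)\beta^2w\,k_t^2 .
\label{e4}
\end{equation}

\medskip\noindent\emph{Upper bound on $\chi$.}
Let $\kappa\le\eps^2$ and use (\ref{e1}) with $\eps^2$ in place of $\eps$. Split a general $\phi$ at $q-\eps$. By (\ref{e2}), the contribution to $\hat\alpha_s$ of the part before $q-\eps$ has second moment at most $CQ/\eps^2$. It is negligible because $\int_{q-\eps^2}^qk\le C\eps^4$. To the other part we apply (\ref{e3}) and (\ref{e4}), and find
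\[
\beta^2w\int_{q-\eps^2}^qk_s^2\phi_s^2\,ds\le\big(1+o_\eps(1)\big)Q .
\]
For fixed $\eps$ we have $\int_{q-\eps^2}^qk^{-2}\sim1/(\beta^2x_1\kappa)$ as $\kappa\to0$, while $\Psi_{q-\eps^2}^2\le C_\eps Q$ by (\ref{e2}). We use the Cauchy--Schwarz inequality and let $\kappa\to0$ and then $\eps\to0$. The result is $\limsup\kappa\chi\le1/(\beta^4wx_1)$.

\medskip\noindent\emph{Lower bound on $\chi$.}
Fix $L>0$ and let $s_0=q-L\kappa$. Put $p_s=\kappa k_s^{-2}$ for $s\ge s_0$ and $p_s=0$ before, so that $P_s=\int_0^sp$ is bounded. Let $v$ solve the linear equation
\[
dv=\big(\beta pU+\beta\Lambda v-\beta^3PU\omega\big)dW,\qquad v_0=0 .
\]
It vanishes before $s_0$, has all moments, and satisfies $\|v_s\|_2=O(\kappa^{-1/2})$. For this $v$,
\[
\phi_s-p_s=\beta^2\E[U_s'v_s]-\beta^4P_s\,\E[U_s^2\omega_s].
\]
By (\ref{ito}), $\frac d{ds}\E[U'v]=\beta^2p\,\E[UU'']+O(\kappa^{-1/2})$. By (\ref{marg}), $\E[UU'']=\E[U^2\omega]$, and this quantity has a limit at $q$. The two terms in $\phi-p$ therefore cancel to leading order, and $\sup|\phi-p|\to0$. Hence
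\[
a^\perp-\alpha=\big(\beta(p-\phi)+\beta^3(\Psi-P)\omega\big)U=o(1)U,
\]
and the first square in the integral (\ref{sos}) contributes $o(\kappa)$.

Furthermore $\|a_s^\perp\|_2=O(\kappa^{-1/2})$. So $\|v_s-\hat v_s\|_2=O(1)$ and $\|a_s^\perp-\hat\alpha_s\|_2=O(1)$. Now (\ref{e3}) and (\ref{e4}) give
\[
Q=\beta^2w\int_{s_0}^qk_s^2p_s^2\,ds+o(\kappa)=\beta^2w\kappa P_q+o(\kappa).
\]
Both $\Psi_q$ and $P_q$ tend to $\int_0^L(1+\beta^2x_1t)^{-2}dt$. Letting $L\to\infty$ we get $\liminf\kappa\chi\ge1/(\beta^4wx_1)$.

\medskip\noindent\emph{General $f$.}
We have $f(M_q)=\int_0^qh\,dW$, where $h_s$ is the value at $x=X_s$ of $\beta\partial_x\E[f(M_q)|X_s=x]$. This process is bounded and tends to $\beta f'(M_q)R$ as $s\uparrow q$. So $c_s=\beta\E[U_sh_s]\to c_f$, and
\[
\E[fv]-c_f\Psi_q=\int_0^q(c_s-c_f)\phi_s\,ds+\int_0^q\E[a_s^\perp h_s]\,ds .
\]
By (\ref{e2}) and (\ref{sos}), the square of this expression is at most
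\[
CQ\int_0^q\Big[\frac{(c_s-c_f)^2}{k_s^2}+\frac1{k_s}\Big]ds=o(\kappa^{-1})\,Q .
\]
Thus $\sqrt{\chi_f}=|c_f|\sqrt\chi+o(\kappa^{-1/2})$ by (\ref{chi}).
\end{proof}

\begin{proof}[Proof of the Theorem]
Proposition \ref{prop:res} gives the convergence of the Stieltjes transforms of the measures in (a). No mass escapes to infinity, because $\eta g\to1$ and $\eta\chi_f\to\E f(M_q)^2$ as $\eta\to\infty$. Hence the measures converge weakly to $\rho$ and $\mu_f$, with transforms $g$ and $\chi_f$. By (\ref{kappa}), $g(0+)=1-q$ and
\[
\int\frac{\rho(d\lambda)}{\lambda(\lambda+\eta)}=\frac{1-q-g(\eta)}\eta\sim\frac{\rho_0}{\sqrt\eta}.
\]

We now use the usual Tauberian argument. Suppose that $\sqrt\eta\int\nu(d\lambda)/(\lambda+\eta)\to C$ as $\eta\downarrow0$. Then the transforms of the rescaled measures $\eps^{-1/2}\nu(\eps\,\cdot)$ tend to $C/\sqrt\eta$, so these measures converge vaguely on $[0,\infty)$ to $C\,d\lambda/(\pi\sqrt\lambda)$. Applying this to $\rho(d\lambda)/\lambda$ and to $\mu_f$ gives (\ref{edge}). It also gives
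\[
\frac{\int_{[0,\lambda]}t\,\mu_f(dt)}{\rho[0,\lambda]}\to\frac{c_f^2}{x_1},
\]
which contains (\ref{equi}). Since $0$ is in the support of $\rho$ and $A\ge-o(1)$, any fixed number of lowest eigenvalues tend to $0$. This proves (a).

Part (b) follows from (\ref{sm}), Proposition \ref{prop:sing} and $2\beta^2\rho_0=\sqrt{4+2x_1}$.

In (c), interlacing shows that the lowest eigenvalue tends to $0$ for $\theta\le0$, and that the second one does for $\theta>0$. For $\theta>0$, an eigenvalue $-\eta$ below the spectrum of $A$ is characterized by $\theta\la m,(A+\eta)^{-1}m\ra=1$, and its eigenvector is proportional to $(A+\eta)^{-1}m$. The function $\chi$ decreases strictly from $\infty$ to $0$. So the eigenvalue tends to $-\eta_\theta$, where $\theta\chi(\eta_\theta)=1$, and $\Omega_\theta=\chi(\eta_\theta)^2/|\chi'(\eta_\theta)|$. By convexity $|\chi'|\sim\chi/(2\eta)$ as $\eta\downarrow0$, and the asymptotics follow from Proposition \ref{prop:sing}.
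\end{proof}

\section{Conclusions}

The relation (\ref{abm}), which in the Bray--Moore theory follows from SUSY breaking, holds for the equilibrium states of the zero-field SK model at every $\beta>1$, in the regularized sense of part (b). Here it comes from the continuous part of the Parisi measure, through the identities (\ref{marg}) that turn the Hessian into a sum of squares. By part (c) the coefficient $2\beta^2$ of the term of rank one is exactly critical: any fixed increase makes the Hessian unstable.

The orthogonality predicted by Parisi and Rizzo is confirmed on the macroscopic scale. The measure $\mu_f$ has no atom at zero, so $(m\cdot e)^2/N\to0$ for every unit eigenvector $e$ whose eigenvalue tends to zero. The zero mode nevertheless survives as a resonance. Its amplitude in the direction $f(m)$ is the square of the single linear functional $c_f$, so among these directions there is exactly one singular channel. Its strength is fixed by the equipartition law (\ref{equi}).

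We have always taken $N\to\infty$ first. The theorem does not give the finite-size scaling of the lowest eigenvectors, and it does not count exact TAP solutions. It would be interesting to know whether (\ref{equi}) persists down to $\lambda$ of order $N^{-2/3}$, and whether it holds in a field and in other models with full replica symmetry breaking.

\begin{thebibliography}{99}
\bibitem{TAP} D. J. Thouless, P. W. Anderson and R. G. Palmer, Phil. Mag. {\bf 35}, 593 (1977).
\bibitem{ABM} T. Aspelmeier, A. J. Bray and M. A. Moore, Phys. Rev. Lett. {\bf 92}, 087203 (2004).
\bibitem{BM80} A. J. Bray and M. A. Moore, J. Phys. C {\bf 13}, L469 (1980).
\bibitem{PR} G. Parisi and T. Rizzo, \emph{On supersymmetry breaking in the computation of the complexity}, arXiv:cond-mat/0401509.
\bibitem{K91} J. Kurchan, J. Phys. A {\bf 24}, 4969 (1991).
\bibitem{CLPR} A. Crisanti, L. Leuzzi, G. Parisi and T. Rizzo, Phys. Rev. Lett. {\bf 92}, 127203 (2004).
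\bibitem{MLC} M. M\"uller, L. Leuzzi and A. Crisanti, Phys. Rev. B {\bf 74}, 134431 (2006).
\bibitem{DCL} T. De Chirico and L. Leuzzi, \emph{Marginal all the way down to equilibrium}, arXiv:2612.23434.
\bibitem{GSS} S. Gufler, A. Schertzer and M. A. Schmidt, \emph{On the concavity of the TAP free energy in the SK model}, Stochastic Process. Appl. {\bf 164} (2023).
\bibitem{Cel} M. Celentano, \emph{Sudakov--Fernique post-AMP, and a new proof of the local convexity of the TAP free energy}, Ann. Probab. {\bf 52} (2024).
\bibitem{Pei} Y. R. Pei, \emph{TAP states at upper deviations of the free energy: existence, localization and marginal stability in Ising spin glasses}, arXiv:2610.06490.
\bibitem{BM79} A. J. Bray and M. A. Moore, J. Phys. C {\bf 12}, L441 (1979).
\bibitem{Ple} T. Plefka, Europhys. Lett. {\bf 58}, 892 (2002).
\bibitem{Gue} F. Guerra, Comm. Math. Phys. {\bf 233}, 1 (2003).
\bibitem{Tal} M. Talagrand, Ann. of Math. {\bf 163}, 221 (2006).
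\bibitem{Lop} P. Lopatto, \emph{Full replica symmetry breaking in the Sherrington--Kirkpatrick model}, arXiv:2607.11756.
\bibitem{AC} A. Auffinger and W.-K. Chen, Probab. Theory Related Fields {\bf 161}, 817 (2015).
\bibitem{Chen} W.-K. Chen, \emph{Variational representations for the Parisi functional and the two-dimensional Guerra--Talagrand bound}, Ann. Probab. {\bf 45} (2017); numbering as in arXiv:1501.06635.
\bibitem{CPS} W.-K. Chen, D. Panchenko and E. Subag, \emph{The generalized TAP free energy}, Comm. Pure Appl. Math. {\bf 76} (2023).
\bibitem{Mon} A. Montanari, \emph{Optimization of the Sherrington--Kirkpatrick Hamiltonian}, FOCS 2019.
\bibitem{Sub} E. Subag, \emph{Following the ground states of full-RSB spherical spin glasses}, Comm. Pure Appl. Math. {\bf 74} (2021).
\bibitem{Bol} E. Bolthausen, Comm. Math. Phys. {\bf 325}, 333 (2014).
\bibitem{EMS} A. El Alaoui, A. Montanari and M. Sellke, \emph{Sampling from the Sherrington--Kirkpatrick Gibbs measure via algorithmic stochastic localization}, FOCS 2022.
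\bibitem{OV} F. Otto and C. Villani, J. Funct. Anal. {\bf 173}, 361 (2000).
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, IEEE Trans. Inform. Theory {\bf 51}, 1261 (2005).
\end{thebibliography}

\end{document}
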